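# A Dichotomy and a Universality Theorem for Non-convex Variational Problems Affine in the State

Claude

*Autonomous unpublished manuscript*

We study the functional \(\int_0^T [h(x')+\langle Bx'+c,x\rangle]\,dt\) with fixed endpoints, where \(h\) is lower semicontinuous and superquadratic but need not be convex. If the alternating form defined by \(B\) and \(c\) has rank at most two, the infimum is attained whenever it is finite. If the rank is larger then, for suitable endpoints, the smooth \(h\) for which it is attained form a non-Borel set. In a sufficiently high dimension there is a single polynomial integrand of this type such that every Suslin subset of \([0,1]\) is a section of the set of endpoints at which the minimum exists.

## INTRODUCTION

Let (P) be the problem of minimizing
\[
I(x)=\int_0^T L(t,x(t),x'(t))\,dt
\]
among the functions \(x\in W^{1,1}([0,T],\mathbb R^n)\) with \(x(0)=a\), \(x(T)=b\), when \(L\) is coercive but not convex in \(x'\).

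Extending the linear theory of Neustadt [18], Cellina and Colombo [6] proved that (P) has a solution if \(L=g(t,x)+h(t,x')\) with \(g\) concave in \(x\). Mariconda [15] asked what happens when \(L\) is concave in \(x\) but the variables are not separated. He showed that (P) is then solvable if and only if *some* solution of the relaxed problem satisfies a condition (C): the functions \(L(t,\cdot,v_i(t))\), where the \(v_i\) are the velocities mixed by that solution, have a common supergradient along it. One would like to replace this search through all relaxed solutions by a criterion on the data. Later work gave further sufficient conditions; see [3, 7, 8, 19] and, for \(n=1\), [5, 11].

Concavity alone is not sufficient, since \((x'^2-1)^2-2txx'\) differs from Bolza's integrand \((x'^2-1)^2+x^2\) by a total derivative. We show that the difficulty goes much further than this example suggests. Our integrands are autonomous and affine in \(x\):
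\[
L(x,\xi)=h(\xi)+\langle A(\xi),x\rangle. \tag{1}
\]
The simplest non-separated case is \(A(\xi)=Bξ+c\). It describes a particle with kinetic term \(h\) in a constant electromagnetic field, that is, an alternating form \(\Omega\) on \(\mathbb R^{1+n}\).

Theorem 3 is an existence result for (1) with \(h\) lower semicontinuous and superquadratic. It applies whenever \(\Omega\) has rank at most two. In Theorem 4 we prove that for *every* other \(\Omega\), and suitable endpoints, the smooth superquadratic \(h\) for which (P) is solvable form a non-Borel set. Thus no criterion built from continuous tests on the data by countably many logical operations can be necessary and sufficient. In \(\mathbb R^3\), the first case occurs exactly when the electric and magnetic fields are orthogonal.

Theorem 5 determines how complicated the answer can be when the integrand is a fixed polynomial and only \(b\) varies. For one such integrand, in a large dimension which we do not estimate, the sections of the set of solvable endpoints by a family of parallel cubes are exactly the Suslin sets. Theorem 6 gives a polynomial integrand for which solvability at rational endpoints is undecidable, and not even arithmetical. In all these examples the growth assumptions of [15] hold and the infimum is known explicitly; only its attainment is in question.

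The existence proof combines Liapunov's theorem with the classical convexification of plane curves [10]. The negative results rest on Lemma 2, by which a constant field forces the velocity of a minimizer to record its position. That lemma was suggested by Busemann's isoperimetric theorem [4], in which optimal curves trace a fixed convex curve; for non-extreme velocities of action minimizers in a related symplectic setting, see [12]. We also borrow three ideas from the theory of computation: simulating machines by piecewise affine maps [17], compressing infinitely many steps into finite time [1], and describing \(\Sigma^1_1\) sets by recurrence [13].

## ASSUMPTIONS AND PRELIMINARY RESULTS

From now on \(L\) has the form (1), unless otherwise stated. A function \(x\in W^{1,1}\) is *admissible* if \(x(0)=a\) and \(x(T)=b\).

**Hypothesis (H).** The function \(h:\mathbb R^n\to\mathbb R\cup\{+\infty\}\) is l.s.c., and \(h(\xi)/|\xi|^2\to+\infty\) as \(|\xi|\to\infty\). The map \(A:\mathbb R^n\to\mathbb R^n\) is continuous and has at most linear growth. Some admissible \(x\) has \(I(x)<+\infty\).

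A constraint \(x'\in\Phi\), with \(\Phi\) closed, is included by setting \(h=+\infty\) outside \(\Phi\). Put
\[
\omega(\xi,\tilde\xi)=\langle A(\xi),\tilde\xi\rangle-\langle A(\tilde\xi),\xi\rangle .
\]
For admissible \(x\) we have \(2x(t)=a+b+\int_0^tx'-\int_t^Tx'\), and therefore
\[
I(x)=\int_0^T\Big[h(x')+\tfrac12\langle A(x'),a+b\rangle\Big]dt-\frac12\iint_{s<t}\omega(x'(s),x'(t))\,ds\,dt. \tag{2}
\]
If \(A(\xi)=B\xi+c\), with \(B\) a matrix and \(c\) a vector, then \(\omega(\xi,\tilde\xi)=\Omega((1,\xi),(1,\tilde\xi))\), where
\[
\Omega((\tau,\xi),(\tilde\tau,\tilde\xi))=\langle B\xi+\tau c,\tilde\xi\rangle-\langle B\tilde\xi+\tilde\tau c,\xi\rangle. \tag{3}
\]
This form is alternating, so its rank is even.

We need the following form of Liapunov's theorem.

**Theorem 1** [2, 9]. *Let \(\nu\) be a finite non-atomic Borel measure on an interval \(\Theta\), and \((\rho_\vartheta)_{\vartheta\in\Theta}\) a Borel family of probability measures on \(\mathbb R^n\). Let \(F:\Theta\times\mathbb R^n\to\mathbb R^l\) be Borel, with \(\iint|F|\,d\rho_\vartheta\,d\nu<\infty\). Then there is a Borel map \(v:\Theta\to\mathbb R^n\) such that \(F(\cdot,v(\cdot))\in L^1(\nu)\) and*
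\[
\int F(\vartheta,v(\vartheta))\,d\nu=\iint F(\vartheta,\xi)\,d\rho_\vartheta(\xi)\,d\nu .
\]

A subset of a Polish space is *Suslin* (or analytic) if it is empty or is a continuous image of a Polish space. Continuous preimages of Suslin sets are Suslin. We write \(\beta|i\) for the first \(i\) terms of a sequence \(\beta=(\beta_1,\beta_2,\dots)\).

**Theorem 2** [14, Sects. 14, 25, 27].

(i) *Some Suslin subsets of \([0,1]\) are not Borel.*

(ii) *If \(D\) is finite and \(S\subset D^{\mathbb N}\) is Suslin, there is a set \(\mathcal T\) of pairs of finite sequences such that \(\delta\in S\) if and only if some \(\beta\in\mathbb N^{\mathbb N}\) satisfies \((\delta|i,\beta|i)\in\mathcal T\) for every \(i\).*

(iii) (Hurewicz) *In the space of non-empty compact subsets of \(\{0,1\}^{\mathbb N}\), with the Hausdorff metric, the sets which contain a sequence with infinitely many ones form a non-Borel family.*

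For non-zero \(e,f\in\mathbb R^2\) making an angle \(\angle(e,f)\in[0,\pi]\), set
\[
\Psi(e,f)=\Big(1-\frac{\angle(e,f)}{\pi}\Big)|\det(e,f)|,
\]
and let \(\Psi(e,f)=0\) if either vector vanishes. The function \(\Psi\) is continuous, symmetric and positively homogeneous in each argument, and \(0\le\Psi(e,f)\le|e||f|\). If \(\arg f-\arg e=\varphi\in[0,2\pi]\), then
\[
\Psi(e,f)=(1-\varphi/\pi)\det(e,f). \tag{4}
\]

Lemma 1 expresses the known fact that convexification does not decrease the area of a closed curve. We include a proof of the version we use.

**Lemma 1.** *Let \(w\) be an integrable map from a bounded interval to \(\mathbb R^2\), with \(\int w=0\). Then*
\[
\iint_{s<t}\det(w(s),w(t))\,ds\,dt\le\frac12\iint\Psi(w(s),w(t))\,ds\,dt .
\]
*Equality holds if \(w=|w|(\cos\theta,\sin\theta)\), where \(\theta\) is non-decreasing and takes values in a closed interval of length \(2\pi\).*

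**Proof.** Consider first the last assertion. The function \((\theta(t)-\theta(s))\det(w(s),w(t))\) is symmetric in \(s,t\), and its integral over the square vanishes because \(\int w=0\). Hence its integral over \(\{s<t\}\) vanishes, and (4) gives equality.

Both sides of the inequality are continuous in \(L^1\), so we may assume that \(w\) is a step function. It then describes a closed polygon with non-zero edges \(e_1,\dots,e_N\). The left side equals \(\sum_{i<j}\det(e_i,e_j)\), while the right side does not depend on the order of the edges. Choose an order maximizing the left side, and let \(p_0,\dots,p_N=p_0\) be the vertices. For \(i<j<k\), exchanging the blocks \(e_{i+1},\dots,e_j\) and \(e_{j+1},\dots,e_k\) changes the sum by \(-2\det(p_j-p_i,p_k-p_j)\). Thus no triple \(p_i,p_j,p_k\) with \(i<j<k\) is oriented clockwise.

If the vertices are collinear, both sides vanish. Otherwise, since every vertex lies weakly to the left of every edge, the polygon runs counterclockwise along the boundary of its convex hull. It does so only once, for in two turns it would meet three extreme points in clockwise order. The case of equality therefore applies to this order. ∎

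In the next two lemmas we split the state and the velocity as
\[
x=(p,q,z),\qquad \xi=(u,v,w),\qquad p,q,u,v\in\mathbb R^m,
\]
where \(z\) and \(w\) may be absent.

**Lemma 2.** *Let \(\alpha:\mathbb R^n\to\mathbb R^m\) and \(Q:\mathbb R^n\to[0,\infty)\) be continuous functions such that:*

(i) *\(Q(\xi)\ge\sum_j(v_j-u_j\alpha_j(\xi))^2\);*

(ii) *if \(Q(\xi)=0\), then \(u_j>1\) for each \(j\);*

(iii) *\((1+|\xi|^2)(1+|\alpha(\xi)|^2)\le C(1+Q(\xi))\) for some constant \(C\).*

*Fix \(T>0\) and \(\bar p\in\mathbb R^m\), and set*
\[
h_M=\sum_j(2v_j\alpha_j-u_j\alpha_j^2)+MQ,\qquad
J(x)=\int_0^T[h_M(x')-2\langle p,q'\rangle]\,dt+\frac13\sum_j\bar p_j^{\,3}.
\]
*If \(M\) is large enough, then \(J(x)\ge0\) for every \(x\in W^{1,1}\) with \(p(0)=0\), \(p(T)=\bar p\). Moreover \(J(x)=0\) if and only if*
\[
Q(x'(t))=0\quad\text{and}\quad\alpha(x'(t))=p(t)\qquad\text{a.e.} \tag{5}
\]

**Proof.** Since \(\int_0^Tp_j^2p_j'\,dt=\bar p_j^{\,3}/3\), expanding the products gives
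\[
J(x)=\int_0^TE(p,x')\,dt,\qquad
E(p,\xi)=\sum_j\Big[u_j(p_j-\alpha_j)^2-2(v_j-u_j\alpha_j)(p_j-\alpha_j)\Big]+MQ. \tag{6}
\]
Hence (5) implies \(J(x)=0\). It remains to show that \(J(x)\le0\) implies (5).

By (iii), both \(|h_M-MQ|\) and \(|\xi|^2\) are bounded by a multiple of \(1+Q\). Also \(|\int\langle p,q'\rangle\,dt|\le T\int|x'|^2dt\). Consequently, for large \(M\),
\[
J(x)\ge(M-C_1)\int_0^TQ(x')\,dt-C_1,
\]
with \(C_1\) independent of \(M\). If \(M\ge C_1+1\) and \(J(x)\le0\), then \(\int Q(x')\,dt\le C_1\). Thus \(\|p\|_\infty\le R\), with \(R\) independent of \(M\). It is now enough to prove that, for large \(M\),
\[
E(p,\xi)\ge\tfrac12|p-\alpha(\xi)|^2+Q(\xi)\qquad\text{for }|p|\le R\text{ and every }\xi. \tag{7}
\]
If \(u_j\ge1\) for each \(j\), Young's inequality and (i) give \(E\ge\frac12|p-\alpha|^2+(M-2)Q\). On the closed set where some \(u_j\le1\), the function \(Q\) is positive by (ii) and coercive by (iii), so it has a positive lower bound. On that set, (iii) yields
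\[
|E-MQ|+\tfrac12|p-\alpha|^2\le C_2(1+|\xi|^2)(1+|\alpha|^2)\le C_3Q,
\]
with constants independent of \(M\). Hence (7) holds once \(M\ge\max(3,C_3+1)\). ∎

A *program with \(k\) inputs* is a finite list of numbered instructions. It acts on finitely many counters, which hold non-negative integers, and on \(k\) registers, which hold numbers in \([0,1]\). Each instruction specifies the line or lines that may follow it, and is of one of these types:

- increase a counter by one;
- if a counter is zero go to one line, otherwise decrease it by one and go to another;
- replace the content \(r\) of a register by \(2r-\delta\), with any \(\delta\in\{0,1\}\) for which \(2r-\delta\in[0,1]\), and go to a line depending on \(\delta\);
- choose freely one of two lines;
- emit a signal.

A *run* on \(\lambda\in[0,1]^k\) starts at line 1, with zero counters and with \(\lambda\) in the registers. Runs never stop. The program *accepts* \(\lambda\) if some run on \(\lambda\) emits infinitely many signals.

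The third instruction reads the successive digits of a binary expansion of an input, and every expansion can be so read. The first two suffice to carry out any algorithm on integers or finite sequences [16, Chap. 11].

**Lemma 3.** *Let \(T=1\) and \(a=0\). For every program with \(k\) inputs there exist \(n,m\), a vector \(\bar b\in\mathbb Q^{n-k}\), a number \(c_0\in\mathbb Q\), and an integrand*
\[
L(x,\xi)=h(\xi)-2\langle p,v\rangle,\qquad h\in\mathbb Q[\xi],\qquad h(\xi)\ge|\xi|^4-C, \tag{8}
\]
*with the following property. For each \(\lambda\in[0,1]^k\), the infimum of (P) with \(b=(\bar b,\lambda)\) equals \(|\lambda|^2-c_0\), and it is attained if and only if the program accepts \(\lambda\).*

**Proof.** *Step 1: a relation.* Add a line 0, never entered again, which copies \(\lambda\) into the registers and passes to line 1. We code a configuration by a point \(\gamma\) of a cube \(\Gamma=[0,1]^d\). One coordinate is a rational label of the line, a counter with value \(N\) is coded by \(2^{-N}\), and the registers are coded by their contents. There is one further coordinate \(e(\gamma)\). After line 0 or a signal, \(e\) may take any value in \([0,1]\); every other instruction doubles it. The initial point \(\gamma_0\) codes line 0, zero counters, zero registers and \(e=1\).

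Let \(\mathcal R\subset[0,1]^k\times\Gamma\times\Gamma\) be the set of triples \((\lambda,\gamma,\tilde\gamma)\) such that \(\tilde\gamma\) may follow \(\gamma\) in one step. The two outcomes of a counter test are expressed by requiring its code to be \(1\) or to be at most \(1/2\). Thus \(\mathcal R\) is a finite union of compact rational polyhedra.

A *chain* is a finite or infinite sequence \(\gamma_0,\gamma_1,\dots\) with \((\lambda,\gamma_i,\gamma_{i+1})\in\mathcal R\) for each \(i\). It codes a run or an initial part of one. If an infinite chain has only finitely many signals, then \(e\) is eventually doubled at every step; since \(e\le1\), it is eventually zero. Conversely, a run with infinitely many signals is coded by a chain with all \(e(\gamma_i)>0\): whenever \(e\) is free, choose it small enough to last until the next signal. For the same reason, each finite initial part of any run is coded by a chain with all \(e(\gamma_i)>0\).

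*Step 2: continuous time.* Let \(y=(X,Y,\phi,\eta)\in\Gamma\times\Gamma\times\mathbb R^2\times\mathbb R\). Define \(W\) as the set of triples \((\lambda,y,\dot y)\), with \(\lambda\in[0,1]^k\), such that all components of \(y\) and \(\dot y\) lie in \([-1,1]\),
\[
|\phi|^2=1,\qquad\dot\phi=(-\phi_2,\phi_1),\qquad\dot\eta^2=1,\qquad|\eta|\le e(X),
\]
and at least one of the following holds:
\[
\begin{array}{lll}
\phi_1\ge0,\ \phi_2\ge0,&\dot X=0;&\\
\phi_1\le0,\ \phi_2\ge0,&\dot X=\dot Y=0,&(\lambda,X,Y)\in\mathcal R;\\
\phi_1\le0,\ \phi_2\le0,&\dot Y=0;&\\
\phi_1\ge0,\ \phi_2\le0,&\dot X=\dot Y=0,&(\lambda,Y,X)\in\mathcal R.
\end{array}
\]
A *trajectory* is a Lipschitz function \(y(s)\) with \(y(0)=y_0=(\gamma_0,\gamma_0,(1,0),0)\) and \((\lambda,y,dy/ds)\in W\) a.e.

Along a trajectory on \([0,\infty)\) we have \(\phi=(\cos s,\sin s)\). The four alternatives show that the points \(\gamma_{2i}=X(2i\pi)\) and \(\gamma_{2i+1}=Y((2i+1)\pi)\) form a chain. The function \(X\) equals \(\gamma_{2i}\) on an interval, and \(\eta\) cannot vanish identically there. Hence \(e(\gamma_{2i})>0\) for each \(i\), and by Step 1 the program accepts \(\lambda\).

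Conversely, a chain with all \(e(\gamma_i)>0\) gives a trajectory. Move \(Y\) affinely to its next value during the first quarter of each turn, and \(X\) during the third. Each component then has speed at most \(2/\pi\). On each quarter, \(e(X)\) has a positive minimum, and we take for \(\eta\) a sufficiently fine sawtooth with slopes \(\pm1\) vanishing at both ends.

Thus *a trajectory on \([0,\infty)\) exists if and only if \(\lambda\) is accepted, whereas trajectories on arbitrarily long bounded intervals exist for every \(\lambda\).*

*Step 3: compression of time.* Let \(m=1+\dim y\) and \(\mathbf 1=(1,\dots,1)\). Let \(Z\) be the compact set of triples \((\lambda,p,u)\) given by
\[
p=(4t,\ 4t\mathbf 1+ty),\qquad u=(4,\ 4\cdot\mathbf 1+y-\dot y),\qquad t\in[0,1],\quad(\lambda,y,\dot y)\in W. \tag{9}
\]
On \(Z\) we have \(u_j\ge2\) for each \(j\). Put \(\bar p=(4,4\cdot\mathbf 1+y_0)\). A trajectory on \([0,-\log\varepsilon]\) gives a Lipschitz function
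\[
p(t)=\big(4t,\ 4t\mathbf 1+t\,y(-\log t)\big) \tag{10}
\]
on \([\varepsilon,1]\) such that
\[
p(1)=\bar p,\qquad|p_j(t)|\le5t,\qquad(\lambda,p,p')\in Z\quad\text{a.e.} \tag{11}
\]
A trajectory on \([0,\infty)\) gives the same with \(\varepsilon=0\).

Conversely, let \(p\in W^{1,1}\) satisfy \(p(0)=0\), \(p(1)=\bar p\) and \((\lambda,p,p')\in Z\) a.e. Then \(p_1(t)=4t\), so the parameter in (9) is the actual time. Hence (10) defines a trajectory \(y\) on \([0,\infty)\), and \(\lambda\) is accepted.

*Step 4: the polynomial.* There is a polynomial \(Q_0(\lambda,p,u,\zeta)\ge0\), with rational coefficients, whose zero set is compact and projects onto \(Z\). To obtain it, include \(t,y,\dot y\) among the auxiliary variables \(\zeta\), and write (9) as a finite union of systems of equations and non-strict inequalities. Replace each inequality \(f\ge0\) by \(f=\zeta_i^2\), with a new variable \(\zeta_i\), and in each system require the unused new variables to vanish. Take the sum of squares of the equations of each system, and multiply these sums.

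Let the velocity be
\[
\xi=(u,v,\sigma,\hat p,\hat\zeta,\rho,\ell),
\]
where \(\sigma,\rho\in\mathbb R\), \(\hat p\in\mathbb R^m\), \(\ell\in\mathbb R^k\), and \(\hat\zeta\) has the dimension of \(\zeta\). Set \(\alpha(\xi)=\sigma\hat p\) and
\[
Q(\xi)=Q_0(\ell,\sigma\hat p,u,\sigma\hat\zeta)+(\sigma^2-1)^2+\sum_j(v_j-u_j\alpha_j)^2+(|\xi|^2-N)^4 .
\]
The quantity \(|\xi|^2-\rho^2\) is bounded on the common zeros of the first three terms, and we choose the integer \(N\) larger than this bound. Conditions (i) and (ii) of Lemma 2 are clear. Condition (iii) holds because its left side has degree six. Fix an integer \(M\) as in that lemma, and define
\[
h=h_M+|\ell|^2,\qquad\bar b=\big(\bar p,(\bar p_j^{\,2}/2)_j,0\big),\qquad c_0=\frac13\sum_j\bar p_j^{\,3}.
\]
Since \(h_M-MQ\) has degree five, \(h\) satisfies (8).

Let \(x\) be admissible for \(b=(\bar b,\lambda)\), and let \(\ell(t)\) denote the last \(k\) components of \(x'(t)\). As \(\int_0^1\ell\,dt=\lambda\), we get
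\[
I(x)=|\lambda|^2-c_0+J(x)+\int_0^1|\ell(t)-\lambda|^2dt\ \ge\ |\lambda|^2-c_0. \tag{12}
\]
Equality forces \(\ell=\lambda\) a.e. and (5). Hence \((\lambda,p,p')\in Z\) a.e., and \(\lambda\) is accepted by Step 3.

Now let \(p\) satisfy (11) on \([\varepsilon,1]\), with \(\varepsilon\ge0\). Select a measurable \(\zeta(t)\) with \(Q_0(\lambda,p,p',\zeta)=0\) a.e. Choose \(r(t)\ge0\) so that the vector \((p',(p_jp_j')_j,1,p,\zeta,r,\lambda)\) has squared length \(N\). By Liapunov's theorem there is a measurable \(\sigma:[\varepsilon,1]\to\{-1,1\}\) with \(\int_\varepsilon^1\sigma\cdot(1,p,\zeta,r)\,dt=0\). The function
\[
x(t)=\Big(p(t),\ (p_j(t)^2/2)_j,\ \int_\varepsilon^t\sigma\cdot(1,p,\zeta,r)\,ds,\ t\lambda\Big)
\]
satisfies \(x(1)=(\bar b,\lambda)\), and (5) holds on \([\varepsilon,1]\).

If \(\lambda\) is accepted, we may take \(\varepsilon=0\), and equality holds in (12). For arbitrary \(\lambda\) we may take any \(\varepsilon\in(0,1)\). Then \(|x(\varepsilon)|\le C\varepsilon\), so the linear extension of \(x\) to \([0,\varepsilon]\) has velocity bounded independently of \(\varepsilon\). By (6) and (12), \(I(x)=|\lambda|^2-c_0+O(\varepsilon)\). This identifies the infimum. ∎

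## MAIN RESULTS

**Theorem 3.** *Let Hypothesis (H) hold. Assume that there is a continuous map \(\Pi:\mathbb R^n\to\mathbb R^2\), of at most linear growth, such that*
\[
\omega(\xi,\tilde\xi)=\det(\Pi(\xi),\Pi(\tilde\xi))\qquad\text{for all }\xi,\tilde\xi .
\]
*Then (P) has a solution.*

For \(n=1\) the assumption always holds, with \(\Pi(\xi)=(A(\xi),\xi)\). For any \(n\) it holds when \(A(\xi)=g(\xi)c\) with \(g\) scalar, taking \(\Pi(\xi)=(g(\xi),\langle c,\xi\rangle)\).

**Proof.** For a finite Borel measure \(\mu\) on \(\mathbb R^n\) with finite second moment, put \(e_\mu=-\int\Pi\,d\mu\) and
\[
\Lambda(\mu)=\int\Big[h+\tfrac12\langle A,a+b\rangle\Big]d\mu-\frac14\iint\Psi(\Pi(\xi),\Pi(\tilde\xi))\,d\mu\,d\mu-\frac12\int\Psi(\Pi,e_\mu)\,d\mu .
\]
Let \(x\) be admissible with \(I(x)<\infty\), and let \(\mu_x\) be the image of Lebesgue measure under \(x'\). Apply Lemma 1 to the function equal to \(\Pi(x')\) on \([0,T]\) and to \(e_{\mu_x}\) on \((T,T+1]\). The added interval contributes nothing to the left side, so (2) gives
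\[
I(x)\ge\Lambda(\mu_x). \tag{13}
\]
Equality holds if \(\Pi(x'(t))\) has a non-decreasing argument in \([\theta_0,\theta_0+2\pi]\), where \(\theta_0\) is an argument of \(e_{\mu_x}\). Here the zero vector may be given any argument.

Let \((x_i)\) be a minimizing sequence. By (H) and (2), the integrals \(\int h\,d\mu_{x_i}\) are bounded, so \(|\xi|^2\) is uniformly integrable with respect to these measures. A subsequence converges weakly to a measure \(\mu\) of mass \(T\) with \(\int\xi\,d\mu=b-a\). The integral of \(h\) is lower semicontinuous along this subsequence, and all other terms of \(\Lambda\) converge. Hence \(\Lambda(\mu)\le\inf I\).

We next modify \(\mu\) so that its velocities can be arranged in time by increasing argument. Let \(\theta_0\) be an argument of \(e_\mu\). Let \(\theta(\xi)\in[\theta_0,\theta_0+2\pi)\) be the argument of \(\Pi(\xi)\), with \(\theta(\xi)=\theta_0\) if \(\Pi(\xi)=0\). Denote by \(\nu\) the image of \(|\Pi|\mu\) under \(\theta\). By homogeneity, \(e_\mu\) and the last two terms of \(\Lambda(\mu)\) depend only on \(\nu\).

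Let \(N\) be the set of \(\xi\) such that \(\Pi(\xi)=0\) or \(\theta(\xi)\) is an atom of \(\nu\). Write \(\mu=\mu_0+\mu_1\), where \(\mu_0\) is the restriction of \(\mu\) to \(N\). The image \(\nu_1\) of \(|\Pi|\mu_1\) under \(\theta\) is non-atomic. Disintegrate with respect to \(\theta\):
\[
|\Pi|\mu_1=\int\rho_\vartheta\,d\nu_1(\vartheta).
\]
Let \(G=\{(\vartheta,\xi):\theta(\xi)=\vartheta,\ \Pi(\xi)\ne0,\ h(\xi)<\infty\}\). Apply Theorem 1 to the function equal to
\[
F(\vartheta,\xi)=\frac{(1,\ \xi,\ A(\xi),\ h(\xi),\ |\Pi(\xi)|)}{|\Pi(\xi)|}
\]
on \(G\) and to zero elsewhere. Its last component is \(\chi_G\), so the resulting map \(v\) satisfies \((\vartheta,v(\vartheta))\in G\) for \(\nu_1\)-a.e. \(\vartheta\).

Let \(\tilde\mu\) be the sum of \(\mu_0\) and the image of \(|\Pi(v)|^{-1}\nu_1\) under \(v\). The functions \(1,\xi,A,h\) have the same integrals for \(\tilde\mu\) as for \(\mu\), and the measure \(\nu\) is unchanged. Therefore \(e_{\tilde\mu}=e_\mu\) and \(\Lambda(\tilde\mu)=\Lambda(\mu)\).

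The image of \(\tilde\mu\) under \(\theta\) is the sum of a purely atomic measure, coming from \(\mu_0\), and the non-atomic measure \(|\Pi(v)|^{-1}\nu_1\). Let \(\vartheta(t)\) be a non-decreasing function on \((0,T)\) carrying Lebesgue measure to this image. Each atom \(\bar\vartheta\) corresponds to an interval on which \(\vartheta(t)=\bar\vartheta\). On that interval choose a measurable \(u\) carrying Lebesgue measure to the restriction of \(\mu_0\) to \(\{\theta=\bar\vartheta\}\). Outside these countably many intervals put \(u(t)=v(\vartheta(t))\).

Then \(x(t)=a+\int_0^tu\) is admissible, \(\mu_x=\tilde\mu\), and \(\theta(x'(t))=\vartheta(t)\) a.e. Equality holds in (13), and \(I(x)=\Lambda(\mu)\le\inf I\). ∎

When \(A\) is affine, Theorem 3 is optimal. We give \(C^\infty(\mathbb R^n)\) its usual topology.

**Theorem 4.** *Let \(T>0\) and \(A(\xi)=B\xi+c\), and let \(\Omega\) be the form (3).*

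(a) *If \(\operatorname{rank}\Omega\le2\), then (P) has a solution for all \(h,a,b\) satisfying Hypothesis (H).*

(b) *If \(\operatorname{rank}\Omega\ge4\), there exist \(a,b\) such that the set of \(h\in C^\infty(\mathbb R^n)\) which satisfy Hypothesis (H) and for which (P) has a solution is not Borel.*

**Proof.** In case (a), \(\Omega=l_1\wedge l_2\) for two linear forms, and Theorem 3 applies with \(\Pi(\xi)=(l_1(1,\xi),l_2(1,\xi))\).

For (b) we first pass to a normal form. Rescaling time does not change the rank, so let \(T=3\). We can write \(\Omega=2\sum_{j=1}^rp_j\wedge q_j\), where \(r\ge2\) and the \(p_j,q_j\) are independent linear forms in \((t,x)\). Any non-zero element of their span may be chosen as \(p_1\). If \(t\) lies in this span, we choose \(p_1=3t\).

In either case, complete \(t\) and these forms to a system of linear coordinates on \(\mathbb R^{1+n}\). The new velocity is an invertible affine function of the old one. By (2), the functional becomes, up to an additive constant,
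\[
\int_0^3\Big[h(x')-2\sum_{j=1}^rp_jq_j'\Big]dt .
\]
All the \(p_j,q_j\) are now coordinates of \(x\), except that \(p_1\) may be the given function \(3t\).

Write \(p=(p_1,p_2)\) and \(q=(q_1,q_2)\), and let \(z\) collect the remaining coordinates. Prescribe
\[
x(0)=0,\qquad p(3)=(9,9),\qquad q(3)=(81/2,81/2),\qquad z(3)=0 .
\]
We shall take \(h=H(u,v)+6|w|^2+|w|^4\). Since \(|2\sum_{j\ge3}\int p_jq_j'|\le6\int|z'|^2\), the part of the functional involving \(z\) is minimized by \(z=0\), and we discard it. If \(p_1=3t\) is given, we restrict \(H\) to \(u_1=3\). The argument below covers this case too, because all the competitors it constructs have \(p_1=3t\).

Choose a bounded smooth \(\alpha:\mathbb R^4\to\mathbb R^2\) with \(\alpha_j=v_j/u_j\) on \([2,4]^2\times[-50,50]^2\). Put \(Q=Q_1+Q_1^2\), where
\[
Q_1=(u_1-3)^2+(u_2-2)^2(u_2-4)^2+\sum_{j=1}^2(v_j-u_j\alpha_j)^2 .
\]
Lemma 2 applies with \(\bar p=(9,9)\). Fix \(M\) accordingly. The function \(h_M\) is smooth and grows at least like a positive multiple of \(|(u,v)|^4\).

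For \(\beta\in\{0,1\}^{\mathbb N}\), define \(f_\beta\) on \([1,2]\) by
\[
f_\beta(t)=\sum_{i\ge1}2\beta_i3^{-i}+o_\beta(t).
\]
On \([1+2^{-k},1+2^{1-k}]\), \(k\ge1\), we set \(o_\beta(t)=\operatorname{dist}(t,4^{-i}\mathbb Z)\), where \(i\) is the least index \(i\ge k\) with \(\beta_i=1\). If there is no such index, we set \(o_\beta=0\) on that interval. Finally \(o_\beta(1)=0\).

The function \(f_\beta\) is Lipschitz and \(f_\beta(1)=f_\beta(2)\in[0,1]\). Moreover \(|f_\beta'|=1\) a.e. if and only if \(\beta\) has infinitely many ones. If \(\beta\) and \(\gamma\) first differ at index \(i\), the constant terms differ by an amount between \(3^{-i}\) and \(3^{1-i}\), while \(|o_\beta-o_\gamma|\le4^{-i}/2\). Hence
\[
0<|f_\beta(t)-f_\gamma(t)|\le4\cdot3^{-i}\qquad\text{for all }t\in[1,2].
\]
It follows that \((t,\beta)\mapsto(t,f_\beta(t))\) is a homeomorphism onto its image.

For a non-empty compact \(K\subset\{0,1\}^{\mathbb N}\), consider the closed set
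\[
G_K=\{(3t,3t+X):\ t\le1,\ \text{ or }t\ge2,\ \text{ or }X=f_\beta(t)\text{ for some }\beta\in K\}.
\]
Enumerate the open discs \(D_l\subset\mathbb R^2\) with rational centre and radius. Choose smooth \(\varphi_l\ge0\), positive exactly on \(D_l\), with \(\|\varphi_l\|_{C^l}\le2^{-l}\). Let \(g_K\) be the sum of those \(\varphi_l\) for which \(\overline D_l\cap G_K=\emptyset\). Then \(g_K\) is smooth, non-negative, and vanishes exactly on \(G_K\). For each \(l\) the condition \(\overline D_l\cap G_K=\emptyset\) is open in \(K\). Consequently
\[
K\longmapsto H_K=h_M+g_K\circ\alpha
\]
is a Borel map into \(C^\infty\). With \(H=H_K\), Hypothesis (H) holds, and the functional is, up to a constant,
\[
J_K(x)=J(x)+\int_0^3g_K(\alpha(x'))\,dt\ \ge\ 0 .
\]

Let \(\beta\) have infinitely many ones. Extend \(f_\beta\) to a continuous function \(X\) on \([0,3]\) with \(X(0)=X(3)=0\), using slopes \(\pm1\) and at most one corner in each of \((0,1)\) and \((2,3)\). Then \(p=(3t,3t+X)\) and \(q_j=p_j^2/2\) define an admissible \(x\) satisfying (5). Therefore
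\[
J_K(x)=\int_1^2g_K(3t,3t+f_\beta(t))\,dt .
\]
This vanishes if \(\beta\in K\), and tends to zero as \(\beta\) tends to a point of \(K\). The sequences with infinitely many ones are dense, so \(\inf J_K=0\) for every \(K\).

Conversely, suppose that \(J_K(x)=0\). By Lemma 2 we have \(p=(3t,3t+X)\), with \(|X'|=1\) a.e. and \(p(t)\in G_K\) for all \(t\). Thus \(X(t)=f_{\beta(t)}(t)\) on \((1,2)\), where \(\beta(t)\in K\) depends continuously on \(t\). Since \(K\) is totally disconnected, \(\beta(t)\) is constant, and it has infinitely many ones.

So (P) is solvable exactly when \(K\) contains a sequence with infinitely many ones. Theorem 2(iii) completes the proof. ∎

**Example.** Let \(n=3\) and \(L=h(\xi)+\langle\frac12\,\xi\times\mathbf B+\mathbf E,\,x\rangle\). The form \(\Omega\wedge\Omega\) is a non-zero multiple of \(\langle\mathbf E,\mathbf B\rangle\) times the volume form. Hence (a) applies if \(\langle\mathbf E,\mathbf B\rangle=0\), and (b) applies otherwise.

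We now fix a polynomial integrand and vary the endpoint.

**Theorem 5.** *Let \(T=1\), \(a=0\) and \(k\ge1\). There exist \(n\), an integrand of the form (8), and \(\bar b\in\mathbb Q^{n-k-1}\) such that the sets*
\[
S_\kappa=\{\lambda\in[0,1]^k:\ \text{(P) has a solution for }b=(\bar b,\kappa,\lambda)\},\qquad\kappa\in[0,1],
\]
*are exactly the Suslin subsets of \([0,1]^k\). In particular, the set of \(b\in\mathbb R^n\) for which (P) has a solution is not Borel.*

**Proof.** Fix an effective enumeration, by the positive integers, of the pairs formed by a finite sequence in \(\{0,1\}^k\) and a finite sequence in \(\mathbb N\). Consider a program with inputs \((\kappa,\lambda)\) which works in rounds, storing in its counters everything it has read or chosen. In round \(i\) it does the following.

1. It reads one more digit of each component of \(\lambda\), obtaining \(\delta_i\in\{0,1\}^k\).
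2. It chooses \(\beta_i\in\mathbb N\) by increasing a counter a freely chosen number of times.
3. It computes the index \(l\) of the pair \((\delta|i,\beta|i)\), and reads digits of \(\kappa\) until the \(2l\)-th is known.
4. If that digit is 1, it emits a signal and begins round \(i+1\). Otherwise it enters an endless loop without signals.

A run which stays forever in the second step emits only finitely many signals. Let \(L\), \(\bar b\) and \(c_0\) be given by Lemma 3 for this program.

Let \(S\subset[0,1]^k\) be Suslin. The set of all binary expansions of points of \(S\) is a Suslin subset of \((\{0,1\}^k)^{\mathbb N}\). Let \(\mathcal T\) describe it as in Theorem 2(ii). Define \(\kappa\) by letting its binary digits in places \(2l-1,2l\) be \(0,1\) if the \(l\)-th pair belongs to \(\mathcal T\), and \(1,0\) otherwise. This number has only one binary expansion.

The program accepts \((\kappa,\lambda)\) exactly when some expansion \(\delta\) of \(\lambda\) and some \(\beta\) satisfy \((\delta|i,\beta|i)\in\mathcal T\) for all \(i\), that is, when \(\lambda\in S\). By Lemma 3, \(S_\kappa=S\).

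Conversely, fix any \(\kappa\in[0,1]\). By Fatou's lemma, \(I\) is l.s.c. for the norm of \(W^{1,1}\). Hence
\[
\mathcal M=\{(\lambda,x):\ x(0)=0,\ x(1)=(\bar b,\kappa,\lambda),\ I(x)\le\kappa^2+|\lambda|^2-c_0\}
\]
is closed in the Polish space \([0,1]^k\times W^{1,1}\). Its projection is \(S_\kappa\), which is therefore Suslin. The last assertion follows from Theorem 2(i). ∎

A set \(E\subset\mathbb N\) is \(\Sigma^1_1\) if there is a decidable set \(\mathcal T\) such that \(j\in E\) exactly when some \(\beta\in\mathbb N^{\mathbb N}\) satisfies \((j,\beta|i)\in\mathcal T\) for all \(i\). Some \(\Sigma^1_1\) sets are not arithmetical, that is, not definable in first-order arithmetic [20, Chap. 16].

**Theorem 6.** *Let \(T=1\) and \(a=0\). For every \(\Sigma^1_1\) set \(E\subset\mathbb N\) there exist \(n\), an integrand of the form (8), and \(\bar b\in\mathbb Q^{n-1}\) such that (P) has a solution for \(b=(\bar b,2^{-j}/3)\) if and only if \(j\in E\). In particular, for some such integrand, the set of \(b\in\mathbb Q^n\) for which (P) has a solution is not arithmetical, and hence not decidable.*

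**Proof.** The number \(2^{-j}/3\) has a unique binary expansion, whose first 1 is in place \(j+2\). Consider a program which reads its input up to the first 1, and so recovers \(j\). It then chooses \(\beta_1,\beta_2,\dots\) as before. After choosing \(\beta_i\), it emits a signal if \((j,\beta|i)\in\mathcal T\), and otherwise enters an endless loop without signals. This program accepts \(2^{-j}/3\) exactly when \(j\in E\), and Lemma 3 applies. ∎

**Remark 1.** Suppose that \(S_\kappa\) in Theorem 5 is not Borel. Then no sequence of Borel maps \(\lambda\mapsto x_i(\lambda)\in W^{1,1}\) contains a minimizer whenever one exists. Otherwise \(S_\kappa\) would be the union of the Borel sets \(\{\lambda:(\lambda,x_i(\lambda))\in\mathcal M\}\). In this sense the search through all relaxed solutions in [15, Theorem 3] cannot be replaced by the construction of countably many candidates.

**Remark 2.** Theorems 5 and 6 also hold, in place of (8), for separated polynomial integrands with a non-concave potential of degree four. In Step 4 of Lemma 3 take \(c_0=0\) and
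\[
L(x,\xi)=Q(\xi)+|\ell|^2+\sum_j(2q_j-p_j^2)^2 .
\]
Then \(I\ge|\lambda|^2\). Equality forces \(\ell=\lambda\), \(Q(x')=0\) and \(q_j'=p_jp_j'\) a.e. Since \(Q(x')=0\) gives \(q_j'=\alpha_j(x')p_j'\) and \(p_j'\ge2\), condition (5) follows. The competitors constructed in Step 4 give the remaining assertions of Lemma 3 as before.
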